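# One Trajectory Takes All: Sharp Group-Size Thresholds for Exactly Maximized SeeUPO Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

SeeUPO trains a multi-turn agent by updating its turns from last to first. After each update, it multiplies the sampled advantages by the new importance ratios and reuses the same samples. Its guarantees assume accurate advantages. They were carried over to the sampled algorithm on the ground that group-relative advantages are unbiased.

We determine how many samples this requires, for tabular policies, a fixed clip range $\epsilon$, and exact maximization of each clipped objective. Along $n$ uniform binary turns that ignore the history and do not affect the reward, the weights undergo a phase transition: one trajectory takes over and dictates all further updates.

On a deterministic chain with one state per turn, this gives a sharp threshold $c_*(\epsilon)$, which we compute. Let the group size $G\to\infty$ with $(\log G)/n\to c$. With probability tending to one, SeeUPO converges to the optimum if $c>c_*$, and stays below any prescribed fraction of the optimum forever if $c<c_*$. On the same chain, first-to-last updates converge almost surely with $G=2$. As $\epsilon\to0$, $c_*$ is asymptotically four times the exponent of ordinary importance sampling.

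Every fixed update order has a task with the same threshold for monotonic improvement. When ratios are capped at $1+\epsilon$, the worst-case exponent for approximate monotonic improvement over polynomial-size tasks is exactly $\log(1+\epsilon)$.

## 1 Introduction

Critic-free reinforcement learning (RL) compares the trajectories in a small group sampled for one prompt. **SeeUPO** (Hu et al., 2026) extends this approach to multi-turn tasks. It treats each turn as an agent and applies the sequential updates of **HAPPO** (Kuba et al., 2022; Zhong et al., 2024) in reverse execution order. Earlier turns learn about changes to later turns through a running product of importance ratios. Hu et al. state monotonic improvement and global optimality under accurate advantages. Their Appendix B then transfers these conclusions to the sampled algorithm by appealing to unbiasedness.

Products of ratios have known costs. **(Variance)** Their variance grows exponentially in the number of agents (Wu et al., 2021; Le and Ta, 2026; Zhao and Li, 2026), and RTPO (Li et al., 2026) resamples continuations to avoid them. **(Sample size)** For a target fixed in advance, with a concentrated log-ratio, importance sampling needs about $e^{\mathrm{KL}}$ samples (Chatterjee and Diaconis, 2018). **(Overfitting)** A policy fitted to logged data can inflate its own weights, which Swaminathan and Joachims (2015) call propensity overfitting. Separately, exact policy gradients can suppress an optimal response for exponentially many steps (Huang et al., 2026).

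These results do not say *how large the group must be for sequential updates to work*. In SeeUPO, each factor of the product is chosen using the weights built from the previous factors, on the same samples. We analyze this feedback exactly at the exponential scale. It causes failure at group sizes exponentially larger than those that the KL and variance criteria declare sufficient.

**Contributions.** All results concern tabular policies and exact maximization of the sampled clipped objective.

- **A takeover transition.** On reward-irrelevant binary turns, we find the time at which one trajectory seizes the update, and its final weight (Theorem 1).
- **A sharp threshold for global convergence.** On a deterministic chain, reverse order needs $e^{(c_*+o(1))n}$ samples per group, while natural order needs two. With full-history policies and $m$ actions per irrelevant turn, the exponent is $\log m$ (Theorem 2).
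- **Matching bounds for monotonic improvement.** No fixed order avoids the threshold on all tasks (Theorem 3). With capped ratios, the worst-case exponent over polynomial-size tasks is $\log(1+\epsilon)$ (Theorem 4).

**Organization.** Section 2 fixes the model, Section 3 explains the transition, Section 4 presents the hard tasks, and Section 5 concludes. Formal statements and proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Multi-Turn Tasks and Tabular Policies

A task has one prompt, $T$ turns and a final reward in $[0,1]$. Each state belongs to one turn, and a policy $\pi$ has a separate action distribution at each state. Its expected reward is $J(\pi)$. As in SeeUPO, episodes that end early are padded with no-op actions, which have ratio 1.

An **idle turn** has one state and two actions $\pm1$, initially equally likely. Its action affects neither the reward nor later states.

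### 2.2 GRAE and Sequential Clipped Updates

Fix $\epsilon\in(0,1)$. Iteration $k$ draws $G$ trajectories from $\pi_k$. Group-relative advantage estimation (GRAE) gives trajectory $i$ the initial weight $M_i=A_i=r_i-\bar r$, where $\bar r$ is the group's mean reward. The turns are then updated one at a time. Each new turn policy maximizes

$$L=\sum_{i=1}^G\min\{\rho_iM_i,\ \operatorname{clip}(\rho_i,1\pm\epsilon)M_i\},\tag{1}$$

where $\rho_i$ is the ratio of the new to the old probability of trajectory $i$'s action at that turn. Afterwards $M_i\leftarrow\rho_iM_i$.

**Reverse order** ($T\to1$) is Algorithm 1 of Hu et al., with the maximization solved exactly as in their theory. **Natural order** is $1\to T$. Batch normalization only rescales (1), so we omit it.

We maximize over distributions supported inside the current support, so that ratios are defined. A state keeps its distribution if that is already a maximizer, and other ties are arbitrary. The **capped** variant also requires $\pi_{k+1}\le(1+\epsilon)\pi_k$ at every state. It is used only in Theorem 4.

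### 2.3 Constants and Asymptotics

Let $\psi(\beta)=\log\frac{(1+\epsilon)^\beta+(1-\epsilon)^\beta}{2}$, and define

$$u=\log(1+\epsilon),\qquad v=\psi(2)=\log(1+\epsilon^2),\qquad D=2\psi'(2)-v,\qquad c_*=\frac{2uD}{2u+D-v}.$$

Since $\psi$ is strictly convex and $\psi(1)=0$, we have $\psi'(1)<v<\psi'(2)<u$. Hence $v<c_*<\min(D,u)$. For $\nu\ge0$ put

$$\lambda(\nu)=\frac{\nu+\tau v}{2}+(1-\tau)u,\qquad \tau=\min(1,\nu/D).\tag{2}$$

Substitution shows that $\lambda(c)>c$ for $c<c_*$ and $\lambda(c)<c$ for $c>c_*$.

Limits are taken as $n\to\infty$. "With high probability" (w.h.p.) means with probability tending to one, and $o_P(1)$ denotes a quantity tending to zero in probability.

## 3 Analysis

Table 1 compares the exponents $c$ at which $G=e^{cn}$ samples become sufficient.

**Table 1: Group-size exponents.**

| Setting | Exponent | Small $\epsilon$ | $\epsilon=0.2$ | Source |
|---|---|---|---|---|
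| Target independent of the samples | $\psi'(1)$ | $\epsilon^2/2$ | 0.020 | Chatterjee and Diaconis |
| Same, by the variance criterion | $v$ | $\epsilon^2$ | 0.039 | Second moment |
| Reused group, idle turns | $c_*$ | $2\epsilon^2$ | 0.069 | Theorems 2, 3 |
| Reused group, capped, worst polynomial-size task | $u$ | $\epsilon$ | 0.182 | Theorem 4 |
| Reused group, full binary histories | $\log2$ | $\log 2$ | 0.693 | Theorem 2 |

### 3.1 Weight Dynamics on Idle Turns

Suppose that $N$ trajectories pass through $n$ idle turns, and let $z_{t,i}=\pm1$ be the action of trajectory $i$ at the $t$-th idle turn updated. The maximizer of (1) moves to the clip boundary in the direction of the weighted majority (Appendix A). Thus $M_i(0)=A_i$ and

$$\sigma_t=\operatorname{sign}\sum_iM_i(t-1)z_{t,i},\qquad M_i(t)=M_i(t-1)(1+\epsilon\sigma_tz_{t,i}).\tag{3}$$

Theorem 1 in Appendix B proves that this process has two phases.

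- **Dispersed phase.** No trajectory has noticeable influence on the vote, and $\sum_iM_i^2$ grows like $Ne^{vt}$.
- **Takeover phase.** From time about $(\log N)/D$, one trajectory with positive advantage wins every vote. Its weight gains the full factor $1+\epsilon$ at each remaining turn.

For independent multiplicative weights, $(\log N)/D$ is the point at which the sum of squares freezes, as in the random energy model (Derrida, 1981; Ben Arous et al., 2005). We prove that the feedback in (3) is negligible before this point and produces a permanent winner within $o(n)$ steps after it.

### 3.2 Summary: The Cost of Reuse

If $N=e^{\nu n}$ with $\nu<D$, the winner ends with weight $e^{(\lambda(\nu)+o_P(1))n}$. The true signal at a turn that matters has size of order $G=e^{cn}$. When $N$ is proportional to $G$, the two exponents cross at $c_*$. Below $c_*$, one trajectory outweighs the rest of the group, even though all initial advantages are asymptotically exact.

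## 4 Constructions

### 4.1 The Stalling Chain

Fix any $b\in(0,1)$, and set $\alpha=\epsilon/4$, $p=\alpha b/4$ and $b'=(1-\alpha/2)b$. The chain has $T=n+2$ turns and one state per turn.

| Turn | Action | Initial probability | Outcome |
|---|---|---|---|
| 1 | solve | $p$ | reward 1 |
| 1 | proceed | $1-p$ | go to turn 2 |
| 2 | stop | $1-2\alpha$ | reward $b$ |
| 2 | quit | $\alpha$ | reward 0 |
| 2 | stall | $\alpha$ | $n$ idle turns, then reward $b'$ |

The optimal action is available at once, with a probability that does not depend on $n$. Reverse order nevertheless processes the idle turns first. Below the threshold, a stalling trajectory becomes so heavy that the turn-1 update deletes *solve*. Above it, the turn-2 update deletes *stall*, and training converges (Theorem 2 in Appendix C).

### 4.2 Other Orders and the Worst Case

The underlying failure depends neither on reverse order nor on unequal episode lengths. For any fixed order, we let the reward depend only on the last few turns updated. We choose it so that imitating any single trajectory of positive advantage lowers the return (Theorem 3 in Appendix D).

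The failure becomes worse when stalling is rare. Fewer competitors mean an earlier takeover, and $\lambda(\nu)\to u$ as $\nu\to0$. This matches a uniform-convergence upper bound for capped updates (Theorem 4 in Appendix D).

## 5 Conclusions

Unbiased initial advantages do not carry population guarantees over to sequential updates on one group. With exact maximization, the required group size can be exponential in the number of turns. We computed the exponents, and they are strictly larger than those of ordinary importance sampling.

**Limitations and Future Work.** The thresholds are asymptotic and do not predict performance in short-horizon experiments. We do not cover small gradient steps, shared parameters, or normalized ratios. Permanent deletion of an action uses exact maximization. It would be useful to locate the transition for these other implementations.

## A Clipped Updates on a Finite Group

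This appendix connects objective (1) to recursion (3).

**Lemma 1 (Total Weight).** *An update never decreases the total weight of the trajectories visiting a state of the updated turn.*

*Proof.* Objective (1) separates over states. At each state, $\sum\rho_iM_i\ge L(\text{new})\ge L(\text{old})=\sum M_i$. ∎

**Lemma 2 (Majority Rule).** *At a uniform binary state, write the new policy as $\pi'(z)=(1+xz)/2$. If the numbers $M_iz_i$ take both signs and have nonzero sum, then the unique maximizer of (1), capped or not, is $x=\epsilon\operatorname{sign}\sum_iM_iz_i$.*

*Proof.* For $|x|\le\epsilon$ the objective is $\sum M_i+x\sum M_iz_i$. For $x>\epsilon$, terms with $M_iz_i>0$ are constant and terms with $M_iz_i<0$ strictly decrease. The case $x<-\epsilon$ is symmetric. ∎

A randomly signed sum with $m$ nonzero coefficients vanishes with probability at most $m^{-1/2}$ (Erdős, 1945). Its nonzero terms all have one sign with probability $2^{1-m}$. So if a constant fraction of the $N$ weights is nonzero, $n$ idle updates agree with (3) except with probability $O(n/\sqrt N)$.

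## B Takeover by a Single Trajectory

We study (3) with independent uniform signs $z_{t,i}$, breaking ties by a fair coin. Throughout this appendix we assume:

**(H)** $N\ge2$ and $(\log N)/n\to\nu\in[0,\infty)$. The numbers $A_i\in[-1,1]$ are deterministic, and at least $aN$ of them are at least $a$, for a fixed $a>0$. If $\nu=0$, all $A_i$ are positive.

Let $\mathcal F_t$ be the history of the process and $\xi_{t,i}=\sigma_tz_{t,i}$. Given $\mathcal F_{t-1}$, the vector $\xi_t$ has density

$$1+\operatorname{sign}\sum_iM_i(t-1)\xi_i\qquad(\operatorname{sign}0=0)\tag{4}$$

with respect to the uniform distribution. Write $M^+$ for the coordinates with $A_i>0$, $M^-$ for the others, and $M_{-i}$ for all coordinates except $i$.

### B.1 Two Auxiliary Lemmas

**Lemma 3 (Negative Weights Do Not Dominate).** *For every $\delta>0$ there is $K$ such that, for all large $n$ and each $t\le n$,*
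$$\Pr\big(\|M^-(t)\|_2>K\|M^+(t)\|_2\big)\le\delta.$$

*Proof.* There is nothing to prove if $\nu=0$, so let $\nu>0$.

**Step 1 (Reduction to Independent Signs).** Put $y_{t,i}=\xi_{t,i}$ if $A_i>0$, and $y_{t,i}=-\xi_{t,i}$ otherwise. The event $\|M^-(t)\|_2\le K\|M^+(t)\|_2$ is increasing in $y_1,\dots,y_t$, and density (4) is increasing in $y_t$. Increasing functions of independent signs are nonnegatively correlated (Harris, 1960). So replacing $y_t$ by an independent uniform vector cannot raise the probability of the event.

Averaging over that vector leaves an increasing function of $y_1,\dots,y_{t-1}$, so we can repeat. It therefore suffices to treat independent uniform signs. Then
$$M_i(t)^2=A_i^2(1-\epsilon)^{2t}w^{X_i},\qquad w=\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2,$$
with independent $X_i\sim\mathrm{Bin}(t,1/2)$.

**Step 2 (The Edge of the Sample).** Let $P_j=\Pr(X_1=j)$ and $B=12/(a\delta)$. Fix $h\in(0,1/2)$ with $8h^2<\nu$, and let $j_0=\lceil(1/2+h)t\rceil$. The standard binomial bound $P_j\ge e^{-t(2j/t-1)^2}/(t+1)$ gives $P_{j_0}\ge e^{-8h^2n-8}/(n+1)$. The latter also holds for $t=0$.

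So for large $n$, the largest $j_*$ with $NP_{j_*}\ge B$ exists and satisfies $j_*\ge j_0$. For $j\ge j_0$ we have $P_{j+1}\le\gamma P_j$, where $\gamma=\frac{1-2h}{1+2h}$. Hence
$$NP_j\le B\gamma^{j-j_*-1}\qquad(j>j_*).$$

**Step 3 (Comparison).** Let $\bar w=\mathbb E[w^{X_1};X_1\le j_*]$, so that $N\bar w\ge Bw^{j_*}$. Let $Y$ be the sum of $w^{X_i}\mathbf 1\{X_i\le j_*\}$ over indices with $A_i\ge a$. Then $\mathbb EY\ge aN\bar w$ and $\operatorname{Var}Y\le w^{j_*}\mathbb EY$. By Chebyshev's inequality, $Y\ge aN\bar w/2$ except with probability $4/(aB)=\delta/3$.

Choose an integer $r$ with $B\gamma^r/(1-\gamma)\le\delta/3$. Except with that probability, every $X_i\le j_*+r$. Moreover,
$$\mathbb E\sum_iw^{X_i}\mathbf 1\{X_i\le j_*+r\}\le N\bar w+rBw^{j_*+r}\le(1+rw^r)N\bar w.$$
Markov's inequality at level $\delta/3$ gives the claim with $K^2=6(1+rw^r)/(a^3\delta)$. ∎

A **leader** at time $t$ is an index $i$ maximizing the signed weight $M_i(t)$. Its **lead** is $R_t=M_i(t)/\|M_{-i}(t)\|_2$.

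**Lemma 4 (Gaining and Keeping the Lead).** *Let $g=(1+\epsilon)/\sqrt{1+\epsilon+\epsilon^2}>1$ and $\omega=(1+\epsilon^2)/(1+\epsilon)^2<1$.*

1. *At every time, $\Pr(R_{t+1}\ge gR_t\mid\mathcal F_t)\ge1/32$.*
2. *Let $i$ be the leader at a stopping time $\zeta$. With conditional probability at least $1-R_\zeta^{-2}/(1-\omega)$, we have $\sigma_t=z_{t,i}$ for all $t>\zeta$.*

*Proof.* **Part 1.** Let $i$ be the leader, and let $j\ne i$ maximize $|M_j|$. Put $q_l=M_l^2/\|M_{-i}\|_2^2$ for $l\neq i$. Consider the event
$$\xi_i=1,\qquad\xi_j=-1,\qquad\sum_{l\ne i,j}M_l\xi_l\ge0,\qquad\sum_{l\ne i,j}q_l\xi_l\le q_j+\tfrac12.$$
Under uniform signs, the third condition has probability at least $1/2$. Since $\sum q_l^2\le q_j$, Hoeffding's inequality bounds the failure probability of the fourth by $\exp(-(q_j+1/2)^2/(2q_j))\le1/e$. The event therefore has uniform probability at least $\frac14(\frac12-\frac1e)>\frac1{32}$.

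On this event $\sum_l M_l\xi_l\ge M_i-M_j\ge0$, so density (4) is at least 1. The leader's weight is multiplied by $1+\epsilon$, and it remains a leader. The quantity $\|M_{-i}\|_2^2$ is multiplied by $1+\epsilon^2+2\epsilon\sum_{l\ne i}q_l\xi_l\le1+\epsilon+\epsilon^2$.

**Part 2.** From time $\zeta$, run a process $\widetilde M$ that uses $z_{t,i}$ in place of $\sigma_t$. Its $i$-th weight grows by $1+\epsilon$ per step. The other weights receive independent uniform signs, so their expected squared norm grows by $1+\epsilon^2$ per step. By Chebyshev's inequality, at step $t=\zeta+k+1$ the event
$$\Big|\sum_{l\ne i}\widetilde M_l(t-1)z_{t,l}\Big|\ge\widetilde M_i(t-1)$$
has probability at most $R_\zeta^{-2}\omega^k$. If none of these events occurs, then $M=\widetilde M$ by induction. Sum over $k\ge0$. ∎

### B.2 Takeover Theorem

**Theorem 1 (Takeover).** *Under (H), process (3) has the following properties.*

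1. **(Dispersion)** *For fixed $0\le\tau<\nu/D$ with $\tau\le1$, w.h.p. $\|M(t)\|_\infty/\|M(t)\|_2\le e^{-\Omega(n)}$ for all $t\le\tau n$.*
2. **(Error bound)** *For any deterministic $f_i\in[-1,1]$,*
$$\Big|\sum_if_i\,(M_i(n)-A_i)\Big|\le e^{(\lambda(\nu)+o_P(1))n}.$$
3. **(Takeover)** *If $\nu<D$, a leader $i_*$ at time $n$ satisfies $\sigma_t=z_{t,i_*}$ for all $(\nu/D+o_P(1))n\le t\le n$, and*
$$M_{i_*}(n)=e^{(\lambda(\nu)+o_P(1))n},\qquad\|M_{-i_*}(n)\|_1\le e^{(\nu+o_P(1))n}.$$

*Proof.* **Step 1 (Growth of Norms).** Fix $\beta\ge1$. For $\xi=\pm1$ we have $(1+\epsilon\xi)^\beta=e^{\psi(\beta)}(1+k_\beta\xi)$ with $0<k_\beta<1$. Put $q_i=|M_i(t-1)|^\beta/\|M(t-1)\|_\beta^\beta$. Then
$$\log\|M(t)\|_\beta-\log\|M(t-1)\|_\beta=\frac{\psi(\beta)}\beta+e_t,\qquad e_t=\frac1\beta\log\Big(1+k_\beta\sigma_t\sum_iq_iz_{t,i}\Big).$$
For a constant $C=C(\epsilon,\beta)$, we have $|e_t|\le C|\sum q_iz_{t,i}|\le C$. Cauchy–Schwarz gives
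$$\mathbb E\big[|e_t|\mid\mathcal F_{t-1}\big]\le C\Big(\frac{\|M(t-1)\|_\infty}{\|M(t-1)\|_\beta}\Big)^{\beta/2}.\tag{5}$$
The same holds for $M^+$. For $\beta\ne2$ define
$$D_\beta=\frac{\psi(\beta)/\beta-v/2}{1/2-1/\beta},$$
which tends to $D$ as $\beta\to2$.

**Step 2 (The Dispersed Phase).** Let $\mu_t=\|M(t)\|_\infty/\|M(t)\|_2$. Flipping $z_{t,i}$ can change $\sigma_t$ only if $|\sum_lM_l(t-1)z_{t,l}|\le2\|M(t-1)\|_\infty$. By the Berry–Esseen theorem, the distribution function of this sum, once normalized, is within $\mu_{t-1}$ of the standard normal one. So the event has probability at most $4\mu_{t-1}$. Pairing each sign vector with its flip gives
$$\big|\mathbb E[\xi_{t,i}\mid\mathcal F_{t-1}]\big|\le4\mu_{t-1}.\tag{6}$$

Choose $\beta>2$ close to 2 with $\tau D_\beta<\nu$, and choose $0<\eta<(1/2-1/\beta)(\nu-\tau D_\beta)$. Let $\zeta_0$ be the first time at which $\mu_t>e^{-\eta n}$. For $\beta'\in\{1,\beta\}$, inequality (6) makes
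$$\|M(t)\|_{\beta'}^{\beta'}\big/\big(e^{\psi(\beta')}(1+4e^{-\eta n})\big)^t$$
a nonnegative supermartingale until $\zeta_0$. Apply the maximal inequality to it, and apply Markov's inequality to the sum of the errors (5) for the 2-norm. W.h.p., for all $t\le\min(\zeta_0,n)$,
$$\|M(t)\|_{\beta'}^{\beta'}\le nNe^{t\psi(\beta')},\qquad\log\|M(t)\|_2=\tfrac12(\log N+tv)+O(1).\tag{7}$$
Since $\|M\|_\infty\le\|M\|_\beta$, it follows that
$$\log\mu_t\le-(1/2-1/\beta)(\log N-tD_\beta)+O(\log n).$$
For $t\le\tau n$ and large $n$, this is below $-\eta n$. Hence $\zeta_0>\tau n$, which proves Part 1.

**Step 3 (The Error Bound).** Use (7) with $\tau$ close to $\min(1,\nu/D)$, or take $\tau=0$ if $\nu=0$. Each later step multiplies the 2-norm by at most $e^u$. So for every $\delta>0$, w.h.p. $\|M(t)\|_2\le H:=e^{(\lambda(\nu)+\delta)n}$ for all $t\le n$. On this event, the quantity in Part 2 is at most
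$$\sum_{t=1}^n\Big|\sum_if_iM_i(t-1)z_{t,i}\Big|\,\mathbf 1\{\|M(t-1)\|_2\le H\}.$$
Its expectation is at most $nH$. Markov's inequality proves Part 2.

**Step 4 (Many Opportunities).** Let $\nu<D$ and fix $\tau_1\in(\nu/D,1)$. Choose now $\beta\in(1,2)$ with $\tau_1D_\beta>\nu$. Consider the potential
$$\Phi_t=\log\|M^+(t)\|_\beta-\log\|M^+(t)\|_2.$$
It is nonnegative, and $\Phi_0\le(1/\beta-1/2)\log N$. Write $\mu_t^+=\|M^+(t)\|_\infty/\|M^+(t)\|_2$. By Step 1,
$$\Phi_t-\Phi_{t-1}=-(1/\beta-1/2)D_\beta+e_t',$$
where $|e'_t|\le C$ and $\mathbb E[|e_t'|\mid\mathcal F_{t-1}]\le C\sqrt{\mu^+_{t-1}}$.

Nonnegativity of $\Phi$ forces $\sum_{t\le\tau_1n}|e_t'|=\Omega(n)$. By Azuma's inequality, w.h.p. $\sum_{t<\tau_1n}\sqrt{\mu_t^+}=\Omega(n)$ as well. So there is a constant $\theta>0$ such that, w.h.p., $\mu_t^+\ge\theta$ at no fewer than $\theta n$ times $t<\tau_1n$.

Fix $\delta>0$ and apply Lemma 3 with error probability $\delta\theta/2$. By Markov's inequality, except with probability $\delta$, at most $\theta n/2$ times $t<\tau_1n$ have $\|M^-(t)\|_2>K\|M^+(t)\|_2$. Hence at least $\theta n/2$ such times satisfy $R_t\ge\theta':=\theta/\sqrt{1+K^2}$. Call any time with $R_t\ge\theta'$ an opportunity.

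**Step 5 (One Opportunity Succeeds).** Choose $\Lambda\ge1$ with $\Lambda^{-2}/(1-\omega)\le\delta$, and an integer $\ell\ge1$ with $g^\ell\theta'\ge\Lambda$. By Lemma 4, each opportunity is followed $\ell$ steps later by a lead of at least $\Lambda$, with conditional probability at least $32^{-\ell}$.

Select opportunities greedily, at least $\ell$ steps apart. These are stopping times. The probability that the first $\lfloor\theta n/(2\ell)\rfloor$ of them exist and all fail is at most $(1-32^{-\ell})^{\lfloor\theta n/(2\ell)\rfloor}\to0$.

Let $\zeta$ be the first time with $R_t\ge\Lambda$, and let $i_*$ be the leader then. By Lemma 4 again, with probability at least $1-2\delta-o(1)$ we have $\zeta\le\tau_1n+\ell$ and $\sigma_t=z_{t,i_*}$ for all $t>\zeta$. In particular, $i_*$ remains the leader.

**Step 6 (Final Weights).** Fix $0\le\tau_0<\nu/D$, or $\tau_0=0$ if $\nu=0$. A lead of at least 1 implies $\mu_t\ge1/\sqrt2$, so Part 1 gives $\zeta\ge\tau_0n$ w.h.p. Each step multiplies each weight by $1\pm\epsilon$, and $M_{i_*}(\zeta)$ is within a factor $\sqrt2$ of $\|M(\zeta)\|_2$. Thus (7) at time $\lfloor\tau_0n\rfloor$, which is immediate at time 0, gives
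$$\tfrac1n\log M_{i_*}(n)=\tfrac12(\nu+\tau_0v)+(1-\tau_0)u+O(\tau_1-\tau_0)+o(1),$$
$$\tfrac1n\log\|M(\zeta)\|_1\le\nu+O(\tau_1-\tau_0)+o(1).$$
In the process $\widetilde M$ of Lemma 4, $\|\widetilde M_{-i_*}\|_1$ is a nonnegative martingale. It grows by more than a factor $n$ with probability at most $1/n$. Letting $\tau_0,\tau_1\to\nu/D$ and $\delta\to0$ proves Part 3. ∎

In the applications below, we condition on all non-idle actions. This fixes $N$ and the $A_i$, and leaves the idle actions independent and uniform.

## C The Threshold for Global Convergence

This appendix analyzes the stalling chain of Section 4.1, whose optimal return is 1.

**Theorem 2 (Convergence Threshold).** *Fix $\epsilon,b\in(0,1)$ and run the algorithm of Section 2.2 on the stalling chain.*

1. **(Reverse order)** *Let $G\to\infty$ with $(\log G)/n\to c\in[0,\infty)$. If $c<c_*$, then w.h.p. $J(\pi_k)\le b$ for all $k$. If $c>c_*$, then w.h.p. $J(\pi_k)\to1$ as $k\to\infty$.*
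2. **(Natural order)** *For every $n$ and every $G\ge2$, natural order gives $J(\pi_k)\to1$ almost surely. The same holds in any order if the step $M_i\leftarrow\rho_iM_i$ is omitted.*
3. **(Full histories)** *Give each idle turn a fixed number $m\ge2$ of initially equally likely actions, and a separate state for every history. Then Part 1 holds with $\log m$ in place of $c_*$.*

*Proof.* Write $J_0=J(\pi_0)$. The parameters satisfy
$$J_0\le p+(1-\alpha)b=b'-p,\qquad(1+\epsilon)(1-2\alpha)>1,\qquad(1+\epsilon)(1-p)>1.$$

**Step 1 (Raw Advantages Converge).** Suppose turn 1 is always updated with the weights $A_i$, and let $p_k=\pi_k(\text{solve})>0$. If the whole group takes one action at turn 1, with common ratio $\rho$, then $L\le\rho\sum A_i=0$. The current policy is a maximizer and is kept.

Otherwise, the *solve* trajectories have total weight $S>0$ and the others have total weight $-S$. As a function of the new probability $p'$,
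$$L\le S\Big(\frac{p'}{p_k}-\frac{1-p'}{1-p_k}\Big),$$
with equality when $|p'-p_k|\le\epsilon\min(p_k,1-p_k)$. The right side is strictly increasing, so $p_{k+1}\ge p_k+\epsilon\min(p_k,1-p_k)$.

Thus $p_k$ is nondecreasing. If its limit were below 1, mixed groups would have conditional probability bounded away from zero. By the conditional Borel–Cantelli lemma they would occur infinitely often, each raising $p_k$ by an amount bounded away from zero. Hence $p_k\to1$ almost surely, which proves Part 2.

**Step 2 (The Weight of Stalling).** Consider the first iteration in reverse order. The number of stalling trajectories is $N=((1-p)\alpha+o_P(1))G$, and $\bar r=J_0+o_P(1)$. W.h.p. their common advantage $b'-\bar r$ is at least $p/2$. Let $GZ$ be their total weight after the idle turns. We claim that, in probability,
$$Z\to\infty\ \text{ if }c<c_*,\qquad Z\to(1-p)\alpha(b'-J_0)\ \text{ if }c>c_*.\tag{8}$$

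For $c>0$, this follows from Appendix A and Theorem 1 with $\nu=c$: use Part 3 if $c<c_*$, and Part 2 with $f_i=1$ if $c>c_*$.

For $c=0$, consider only the first $n'=\min(n,\lfloor G^{1/4}\rfloor)$ idle updates. Here $n'/\sqrt N\to0$ and $\log G=o(n')$. Part 3 with $\nu=0$ gives total weight at least $e^{(u-o_P(1))n'}\gg G$. By Lemma 1, the remaining idle updates cannot reduce it.

**Step 3 (Below the Threshold).** At turn 2, *stop* has positive weight and its ratio cannot reach $1+\epsilon$. Moving probability from *quit* to *stop* strictly increases (1), so *quit* is deleted. Afterwards all weights are nonnegative. By Lemma 1, the *proceed* trajectories have total weight at least $G(Z-1)$.

At turn 1, the ratio of *proceed* cannot reach $1+\epsilon$ either. Its contribution to $L/G$ is therefore linear in its probability, with slope at least $Z-1$. The contribution of *solve* has slope at most $1/p$. By (8), w.h.p. the unique maximizer deletes *solve*. All remaining rewards are at most $b$, and so is $J_0$.

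**Step 4 (Above the Threshold).** Up to $o_P(1)$, the slope of $L/G$ at turn 2 is $(1-p)(b-J_0)$ for *stop*. It is at most $(1-p)(b'-J_0)$ for *stall*, and at most 0 for *quit*. Since $b>b'$, w.h.p. *stop* receives probability 1.

At turn 1, *proceed* then has slope $b-J_0+o_P(1)$, while *solve* has slope $1-J_0+o_P(1)$ up to its clip boundary. Hence $p_1=(1+\epsilon)p$. In all later iterations turn 2 has one supported action and no idle turn is visited. Turn 1 therefore sees raw advantages, and Step 1 completes Part 1.

**Step 5 (Full Histories).** It suffices to prove (8) with threshold $\log m$.

If $c<\log m$, choose $c/\log m<\tau<1$. A stalling trajectory shares its first $\lceil\tau n\rceil$ idle actions with another one with probability at most $Nm^{-\tau n}\to0$. So w.h.p. at least $N/2$ trajectories are alone at all their later states. At each such state, every maximizer gives the sampled action ratio at least $1+\epsilon$. Lemma 1 then yields $GZ\ge(Np/4)(1+\epsilon)^{n-\lceil\tau n\rceil}$, so $Z\to\infty$.

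If $c>\log m$, Chernoff and union bounds show that w.h.p. every idle action sequence occurs $(1+o(1))Nm^{-n}$ times, uniformly. For every new policy, the products of idle-turn ratios then sum to $(1+o(1))N$. This gives the second limit in (8). ∎

**Discussion.** The permanent failure does not rely on the support restriction. After Step 3, every trajectory takes *proceed*, whose ratio can be at most 1. The total weight is nonnegative by Lemma 1, so $L\le\sum M_i$ at turn 1. The current policy is therefore a maximizer among all distributions, and is kept.

## D Thresholds for Monotonic Improvement

This appendix treats a single iteration, first for arbitrary orders and then for arbitrary tasks.

### D.1 Every Fixed Order

**Theorem 3 (No Fixed Order Escapes).** *For each $\epsilon\in(0,1)$ there are an integer $d$ and $\delta>0$ with the following property. For every $n$ and every fixed order of $n+d$ turns, there is a deterministic task with one uniform binary state per turn and no early termination such that, when $(\log G)/n\to c>0$:*

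1. *If $c<c_*$, then w.h.p. $J(\pi_1)\le J(\pi_0)-\delta$.*
2. *If $c>c_*$, then $J(\pi_1)\ge J(\pi_0)-o_P(1)$.*

*Proof.* **Step 1 (The Task).** Let $\gamma=\frac{1-\epsilon}{1+\epsilon}$ and fix $\frac12<\kappa<\frac1{2\gamma}$. Choose $d\ge\max(2,2\kappa)$ so large that
$$\frac\kappa d\big(1+(d-1)\gamma^2\big)<\frac\gamma2.$$
The first $n$ turns updated are idle. Let $y\in\{\pm1\}^d$ be the actions at the other turns. The reward $r(y)$ is 0 if $y$ has no minus sign, $\frac12+\frac\kappa d$ if it has exactly one, and $\frac12$ otherwise.

Then $J(\pi_0)=\frac12+2^{-d}(\kappa-\frac12)$. W.h.p. every string appears in the group, and exactly those with one minus sign have positive advantage. Theorem 1 applies with $N=G$ and $\nu=c$.

**Step 2 (Below the Threshold).** Since $\lambda(c)>c$, after the idle turns one trajectory of positive advantage outweighs the absolute weights of all others combined. At each remaining turn, the all-plus and all-minus strings supply both signs of $M_iz_i$. Lemma 2 therefore moves the policy toward the leader's action. This multiplies the leader's weight by $1+\epsilon$ and preserves its dominance.

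The leader's string has exactly one minus sign. Each bit now agrees with it with probability $(1+\epsilon)/2$, so
$$J(\pi_1)=\frac12+\Big(\frac{1+\epsilon}2\Big)^d\Big[\frac\kappa d\big(1+(d-1)\gamma^2\big)-\frac\gamma2\Big]<\frac12.$$
Take $\delta=2^{-d}(\kappa-\frac12)$.

**Step 3 (Above the Threshold).** Apply Part 2 of Theorem 1 with $f_i=\mathbf 1\{y_i=y\}$. After the idle turns, for each $y$,
$$\frac1G\sum_{i:\,y_i=y}M_i=2^{-d}\big(r(y)-J(\pi_0)\big)+o_P(1).$$
The remaining updates multiply these weights by $2^d\pi_1(y)$. The final mean weight is thus $J(\pi_1)-J(\pi_0)+o_P(1)$, and it is nonnegative by Lemma 1. ∎

### D.2 The Worst-Case Exponent

**Theorem 4 (Matching Bounds for Capped Updates).** *Consider the capped algorithm.*

1. **(Upper bound)** *Take any $T$-turn task with $S$ state–action pairs, any current policy, any order, and $\delta,\eta\in(0,1)$. If*
$$G\ge20(1+\epsilon)^T\delta^{-2}\big(S\log4+\log(4/\eta)\big),$$
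*then $J(\pi_{k+1})\ge J(\pi_k)-\delta$ with probability at least $1-\eta$.*
2. **(Lower bound)** *For each $0<c<\log(1+\epsilon)$, there are deterministic tasks and initial policies with $T=n+2$ and $S=2T$ on which reverse order, with $(\log G)/n\to c$, gives $J(\pi_1)\le J(\pi_0)-\epsilon/2+o(1)$ w.h.p.*

*Proof.* **Part 1.** For a capped policy $\pi'$, let $W_i$ be its likelihood ratio on trajectory $i$, and put $B=(1+\epsilon)^T$. The variables $W_i$ and $r_iW_i$ lie in $[0,B]$. They have means 1 and $J(\pi')$, and variances at most $B$. By Bernstein's inequality, each empirical mean errs by more than $\delta/3$ with probability at most $2e^{-G\delta^2/(20B)}$.

Both errors are affine in each state's distribution. Their absolute values are therefore maximized by policies that use a vertex of the capped set at every state. A state with $m$ actions has at most $m2^{m-1}\le4^m$ vertices. By a union bound over $4^S$ policies, with probability at least $1-\eta$ both errors are at most $\delta/3$ for all capped policies, including $\pi_k$ and $\pi_{k+1}$. With $\pi'=\pi_{k+1}$, Lemma 1 gives
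$$0\le\frac1G\sum_i(r_i-\bar r)W_i\le J(\pi_{k+1})-\bar r+\frac{2\delta}3\le J(\pi_{k+1})-J(\pi_k)+\delta.$$

**Part 2.** Since $\lambda(0)=u>c$, we can choose $0<\nu<\min(c,D)$ with $\lambda(\nu)>c$. Turn 1 is uniform between *solve*, with reward 1, and *proceed*. Turn 2 plays *stall* with probability $q=e^{-(c-\nu)n}$, and otherwise *quit*, with reward 0. Stalling leads to $n$ idle turns and reward 1. Thus $J(\pi_0)\ge1/2$.

There are $e^{(\nu+o_P(1))n}$ stalling trajectories, with common advantage $1/2+o_P(1)$. By Theorem 1, their total weight after the idle turns is $GZ$ with $Z\to\infty$ in probability. By Lemma 1, *proceed* has total weight at least $G(Z-1)$ at turn 1, while *solve* has at most $G$.

Under the cap, (1) is linear at this uniform binary state. So w.h.p. *solve* drops to probability $(1-\epsilon)/2$. The cap also keeps the probability of *stall* at most $(1+\epsilon)q$. Hence $J(\pi_1)\le(1-\epsilon)/2+o(1)$. ∎
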